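\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\HH{\mathbb H}\def\FF{\mathbb F}\def\MM{\mathbb M}
\def\G{\mathcal G}\def\RR{\mathcal R}\def\II{\mathcal I}\def\LL{\mathcal L}
\def\bu{\mathbf u}\def\bo{\mathbf 0}\def\eps{\epsilon}

\begin{document}
\title{Optimal boundary penalization for an arbitrary monotone hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The isotonic least squares estimator of a hazard on $[0,a]$ becomes consistent
at $0$ and $a$ after penalization. Groeneboom and Jongbloed found the best order
of the penalty, $n^{-2/3}$, for hazards with a positive continuous derivative at
the endpoints. We remove the smoothness assumptions. For every nonconstant
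nondecreasing hazard that is positive at the endpoint, we determine a sequence
$\alpha_n^*$ such that a penalty asymptotically minimizes the (truncated) $L_p$
risk if and only if it is asymptotically equivalent to $\alpha_n^*$. We also
construct a data-driven penalty. It attains the optimal risk, including the
constant, if the hazard is flat or behaves like an unknown power at the endpoint.
For all other hazards it loses at most a factor of order $(\log n)^{p/2}$, and no
estimator can improve this order.
\end{abstract}

\section{Introduction}
Ageing of a component or an organism is commonly modelled by a nondecreasing
hazard rate. Under this restriction the hazard can be estimated by isotonic
methods, which need no tuning inside the interval of monotonicity. At interior
points such methods adjust their rate to an arbitrary monotone function
\cite{cator}. At the endpoints they are inconsistent, and a correction is needed.

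For a decreasing density, Woodroofe and Sun \cite{ws93} proposed to penalize the
value at the endpoint. Penalties of order $(\log n)/n$ and $n^{-1/2}$ occur in
\cite{ws93} and \cite{ws99}. For a density with nonzero derivative at zero,
\cite{sw96} uses the order $n^{-2/3}$, optimizes the first absolute moment of the
limit law numerically, and estimates the resulting constant. Regression versions
are studied in \cite{pal,zw}. Another correction is to evaluate the unpenalized
estimator slightly inside the interval \cite{kl,bk}; the best distance depends on
the order of flatness at the endpoint. Recently, \cite{oki} obtained confidence
intervals for a boundary value from total variation penalization, under a
H\"older condition with given exponent.

Our starting point is Theorem 2.1 of Groeneboom and Jongbloed \cite{gj}. For a
hazard with positive continuous derivative at the endpoint, it gives the optimal
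order $n^{-2/3}$ and the limit law, and describes the best constant as the
minimizer of the second moment of that law. Three questions remain. Does this
minimizer exist, and is it unique? Does it optimize the risk of the estimator
itself, among all sequences of penalties? And what should be done if nothing but
monotonicity is known, so that there may be no power rate and no limit law? We
know of no earlier answers, for hazards or for the related models above.

In section \ref{sec:limit} we introduce a compact family of Brownian limit
problems, and prove that each has exactly one optimal penalty. The main tool is a
likelihood ratio ordering for maxima of Brownian motion with arbitrary continuous
drift. Section \ref{sec:opt} contains the main result, Theorem \ref{th:main},
which characterizes the optimal penalties without smoothness or regular variation
assumptions. Each of the orders $(\log n)/n$, $n^{-2/3}$ and $n^{-1/2}$ turns out
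to be optimal for some hazards. In section \ref{sec:data} we choose the penalty
from the data and determine the order of the unavoidable loss. Two technical
lemmas and the proofs for section \ref{sec:data} are in the appendix.

\section{Penalized least-squares estimates and their limits}\label{sec:limit}
Let $X_1,\dots,X_n$ be independent, with distribution function $F_0$ on
$[0,\infty)$, hazard $h_0$ and cumulative hazard $H_0$. We fix an endpoint
$x_0\in\{0,a\}$ and assume:
\begin{itemize}
\item[(H)] The restriction of $h_0$ to $[0,a]$ is finite, nondecreasing,
nonconstant and continuous at $0$ and $a$, and $h_0(x_0)>0$.
\end{itemize}
The continuity requirement only selects a version of $h_0$. Let $\FF_n$ be the
empirical distribution function and $\HH_n=-\log\max\{1-\FF_n,1/n\}$; the maximum
matters on $[0,a]$ only if no observation exceeds $a$. For penalties
$\alpha,\beta\ge0$, the estimator $\hat h_n$ of \cite{gj} is the left derivative
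of the greatest convex minorant of the points
$$
(0,0),\qquad (X_i,\HH_n(X_i-)+\alpha)\ \text{ for }X_i<a,\qquad
(a,\HH_n(a-)+\alpha-\beta),
$$
with $\hat h_n(0)=\hat h_n(0+)$. To treat both endpoints together, put
$$
\begin{array}{llll}
\theta=h_0(0),&\hat\theta_n=\hat h_n(0),&S_n(x)=\HH_n(x-),&\text{if }x_0=0,\\
\theta=-h_0(a),&\hat\theta_n=-\hat h_n(a),&S_n(x)=\HH_n((a-x)-)-\HH_n(a-),&\text{if }x_0=a.
\end{array}
$$
From now on $\alpha$ denotes the penalty at $x_0$ and $\beta$ the penalty at the
other endpoint. We allow $\beta$ to be random, and only require it to be bounded
by a deterministic sequence tending to zero. Since $S_n$ is a monotone step
function, the extreme slope of the minorant is given by
\begin{equation}\label{rep}
\hat\theta_n(\alpha)=\min\Big\{T_n(\alpha),\frac{S_n(a)+\alpha-\beta}{a}\Big\},
\qquad T_n(\alpha)=\inf_{0<x\le a}\frac{S_n(x)+\alpha}{x}.
\end{equation}
Fix $p,K\in(0,\infty)$ and define the risk by
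$$
\RR_n(\alpha)=E\,\ell(\hat\theta_n(\alpha)-\theta),\qquad \ell(z)=\min(|z|,K)^p.
$$
The truncation can be dropped at $0$ but not at $a$; see Remark \ref{rem:trunc}.
Below, $c$ and $C$ are positive constants that do not depend on $n$.

Let $\II_x=\{y\in[0,a]:|y-x_0|\le x\}$ and write
$$
S_n(x)=\theta x+G(x)+U_n(x),\quad G(x)=\int_{\II_x}|h_0(y)-h_0(x_0)|\,dy,\quad
\sigma^2=\frac{h_0(x_0)}{1-F_0(x_0)}.
$$
Up to sign, $U_n(x)$ is the increment of $\HH_n(\cdot-)-H_0$ over $\II_x$. The
function $G$ is convex and vanishes exactly on an interval $[0,b]$, where
$0\le b<a$. For large $n$ there is thus a unique $\delta_n\in(b,a)$ with
\begin{equation}\label{balance}
G(\delta_n)=\sigma\sqrt{\delta_n/n}.
\end{equation}
A similar balance equation governs the interior rates in \cite{cator}. We put
$$
s_n=\sigma\sqrt{\delta_n/n},\qquad r_n=\frac{s_n}{\delta_n}=\frac{\sigma^2}{ns_n},
\qquad g_n(t)=\frac{G(\delta_nt)}{s_n},
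$$
with $g_n(t)=\infty$ if $\delta_nt>a$. Then $\delta_n\downarrow b$,
$r_n=G(\delta_n)/\delta_n\to0$ and $r_n\ge cn^{-1/2}$.

The $g_n$ belong to the class $\G$ of convex $g:[0,\infty)\to[0,\infty]$ with
$g(t)\le t$ for $t\le1$ and $g(t)\ge t$ for $t\ge1$. For $g\in\G$, both $g(t)$
and $g(t)/t$ are nondecreasing. By Helly's theorem, $\G$ is sequentially compact
for pointwise convergence. It contains $g^{(\kappa)}(t)=t^\kappa$, $\kappa\ge1$,
and the pointwise limit $g^{(\infty)}$ of these functions. If $b>0$, then
$g_n\to g^{(\infty)}$.

A \emph{shape} is a pair $\pi=(g,\lambda)\in\G\times\mathbb R$ with $\lambda=0$
or $g=g^{(\infty)}$. With $W$ standard Brownian motion and
$v_\lambda(t)=\int_0^te^{\lambda(u\wedge1)}du$, define for $A>0$
$$
Z_\pi(A)=\inf_{t>0}\frac{W(v_\lambda(t))+g(t)+A}{t},\qquad R_\pi(A)=E|Z_\pi(A)|^p.
$$

To minimize $R_\pi$ we use a strengthened likelihood ratio order. For laws
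$\mu,\nu$ on $[0,\infty]$ and $\eta\ge0$, write $\mu\preceq_\eta\nu$ if
\begin{equation}\label{order}
\nu(J)\mu(I)\ge e^{\eta(A_3-A_2)}\nu(I)\mu(J)
\end{equation}
for all $I=(A_1,A_2]$ and $J=(A_3,A_4]$ with $0<A_1<A_2<A_3<A_4<\infty$. This
relation is preserved under weak convergence: first take endpoints that are not
atoms of the limits, and then use right continuity. For continuous $f$ on $[0,T]$
with $f(0)=0$, let $\LL(f)$ be the law of $\max_{[0,T]}(W+f)$.

\begin{lemma}\label{lem:lr}
Let $\eta\ge0$, let $f$ be as above, and put $f_\eta(t)=f(t)+\eta t$. Then:
\begin{enumerate}
\item[(i)] $\LL(f)\preceq_\eta\LL(f_\eta)$.
\item[(ii)] If $f$ is continuously differentiable with $f'\ge\eta$, then
$\LL(-f)\preceq_\eta\LL(0)\preceq_\eta\LL(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following standard fact \cite{karlin}. Suppose that the sequences
$P,Q$ are positive on the same finite integer interval and zero elsewhere, that
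$Q/P$ is monotone, and that $k$ is a log-concave probability function on an
integer interval. Then $(Q*k)/(P*k)$ is monotone in the same direction. This
follows from the Cauchy--Binet formula, as the matrix $(k(j-i))$ has nonnegative
$2\times2$ minors.

Let $k_u$ be the log-concave probability function on $\{-1,0,1\}$ proportional to
$(e^{-u},2,e^u)$. For $\bu=(u_1,\dots,u_N)$, let $P_\bu$ be the probability
function of the maximum of a walk started at $0$, with independent steps of laws
$k_{u_1},\dots,k_{u_N}$. Its support is $\{0,\dots,N\}$. With
$\bu'=(u_2,\dots,u_N)$, we obtain $P_\bu$ from $P_{\bu'}*k_{u_1}$ by moving the
mass at $-1$ to $0$. We prove two claims by induction, the case $N=0$ being
trivial.

(a) \emph{For $\eps\ge0$, the ratio $e^{-\eps j}P_{\bu+\eps}(j)/P_\bu(j)$ is
nondecreasing in $j$.} Here $\eps$ is added to every coordinate. Since
$k_{u+\eps}(j)$ is proportional to $e^{\eps j}k_u(j)$, the induction hypothesis
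and the fact above show that
$$
\rho(j)=e^{-\eps j}\,\frac{(P_{\bu'+\eps}*k_{u_1+\eps})(j)}{(P_{\bu'}*k_{u_1})(j)}
$$
is nondecreasing on $\{-1,\dots,N\}$. Moving the masses replaces $\rho(0)$ by a
weighted mean of $e^{-\eps}\rho(-1)$ and $\rho(0)$. This is at most $\rho(0)$,
which proves (a).

(b) \emph{The ratio $P_\bu/P_\bo$ is nondecreasing if all $u_i\ge0$, and
nonincreasing if all $u_i\le0$.} The reflection principle gives
$P_\bo(j)=4^{-N}\binom{2N+1}{N+j+1}$, which is log-concave on $\{0,\dots,N\}$ for
every $N$. Hence both factors in
$$
\frac{P_{\bu'}*k_{u_1}}{P_{\bo'}*k_0}
=\frac{P_{\bu'}*k_{u_1}}{P_{\bo'}*k_{u_1}}\cdot\frac{k_{u_1}*P_{\bo'}}{k_0*P_{\bo'}}
$$
are monotone in the required direction. Moving the masses averages the first two
values of the ratio, and so preserves monotonicity.

For continuously differentiable $f$, take $\Delta=\sqrt{2T/N}$,
$u_i=\Delta f'(iT/N)$ and $\eps=\eta\Delta$. After multiplication by $\Delta$,
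the steps have means $(T/N)\{f'(iT/N)+o(1)\}$ and variances $(T/N)\{1+o(1)\}$,
uniformly in $i$. By the invariance principle, the rescaled laws $P_\bu$ and
$P_{\bu+\eps}$ converge to $\LL(f)$ and $\LL(f_\eta)$. By (a), summed over pairs
of lattice points, they satisfy (\ref{order}). This gives (i) for smooth $f$, and
uniform approximation gives it for continuous $f$.

In (ii) all $u_i\ge\eps$. Use (b) to compare $\bo$ with $\bu-\eps$, and (a) to
compare $\bu-\eps$ with $\bu$. It follows that $e^{-\eps j}P_\bu(j)/P_\bo(j)$ is
nondecreasing. Passing through $-\bu+\eps$ shows the same for
$e^{-\eps j}P_\bo(j)/P_{-\bu}(j)$. Now let $N\to\infty$.
\end{proof}

\begin{thm}\label{th:unique}
For every shape $\pi$ there is an $A^*(\pi)\in(0,\infty)$ such that $R_\pi$ is
strictly decreasing on $(0,A^*(\pi)]$ and strictly increasing on
$[A^*(\pi),\infty)$. The minimum $R^*(\pi)$ is positive and finite.
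\end{thm}

\begin{proof}
Write $Z=Z_\pi$ and $R=R_\pi$. Recall that, for $A,y>0$,
\begin{equation}\label{line}
P(W(t)+A+yt<0\text{ for some }t)=e^{-2Ay}.
\end{equation}
Thus $\inf_{t>0}(W(t)+A)/t=-\xi_A/(2A)$ with $\xi_A$ standard exponential, and
$$
-e^{|\lambda|}\xi_A/(2A)\le Z(A)\le W(v_\lambda(1))+1+A.
$$
As $Z$ is concave and nondecreasing in $A$, the function $R$ is finite and
continuous.

Let $m=\lim_{t\to\infty}g(t)/t\in[1,\infty]$. We first show that
\begin{equation}\label{ends}
\lim_{A\downarrow0}E(Z(A)^-)^p=\infty,\qquad
\lim_{A\to\infty}E(Z(A)^+)^p=m^p>\inf_AR(A).
\end{equation}
The first limit holds because $\liminf_{t\downarrow0}W(t)/t=-\infty$. For $z<m$
the process $W(v_\lambda(t))+g(t)-zt$ is bounded below, and also $Z(A)\le m$. So
$Z(A)\uparrow m$, which gives the second limit. The strict inequality is trivial
if $m=\infty$. Otherwise $\lambda=0$ and $t-1\le g(t)\le mt$. The upper bound
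gives $Z(A)\le m-\xi_A/(2A)$, so $E(Z(A)^+)^p\le m^p-c/A$ for large $A$. The
lower bound and (\ref{line}) give $P(Z(A)<-y)\le e^{-2(A-1)(1+y)}$, so
$E(Z(A)^-)^p=O(e^{-2A})$. This proves (\ref{ends}). In particular, $R$ attains
its minimum at some $A^*\in(0,\infty)$.

Let $\mu_z$ be the law of $M_z=\sup_{t\ge0}Y_z(t)$, where
$Y_z(t)=zt-g(t)-W(v_\lambda(t))$. Then $Z(A)\ge z$ if and only if $M_z\le A$, so
\begin{equation}\label{switch}
R(A)=\int_0^\infty pz^{p-1}\{P(M_z\le A)+P(M_{-z}>A)\}\,dz.
\end{equation}
For $z>0$ and $\eta=ze^{-|\lambda|}$ we have
\begin{equation}\label{chain}
\mu_{-z}\preceq_\eta\mu_0\preceq_\eta\mu_z.
\end{equation}
If $\lambda=0$, this follows from Lemma \ref{lem:lr}(i) on $[0,T]$, by letting
$T$ increase to $\sup\{t:g(t)<\infty\}$. If $g=g^{(\infty)}$, it is Lemma
\ref{lem:lr}(ii) with $T=v_\lambda(1)$ and $f=zv_\lambda^{-1}$.

Moreover, for $z\le0$ the law $\mu_z$ charges every interval
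$I=(A_1,A_2]\subset(0,\infty)$. Indeed, $\sup_{t\ge1/2}\{Y_z(t)-Y_z(1/2)\}$ is
finite and independent of $Y_z$ on $[0,1/2]$. On $[0,1/2]$ the process stays,
with positive probability, close to any given continuous function starting at
zero. Take a function whose maximum is the midpoint of $I$ and whose final value
is sufficiently negative. It follows that $R>0$, and by (\ref{switch}) we can write
$$
\Gamma(I):=\frac{R(A_2)-R(A_1)}{\mu_0(I)}
=\int_0^\infty pz^{p-1}\Big\{\frac{\mu_z(I)}{\mu_0(I)}-\frac{\mu_{-z}(I)}{\mu_0(I)}\Big\}dz.
$$
Replace $I$ by an interval $J$ at positive distance to its right. By
(\ref{chain}), the first ratio does not decrease and the second strictly
decreases. Hence $\Gamma(I)<\Gamma(J)$.

If $A_2<A^*$, comparison with an interval ending at $A^*$, for which
$\Gamma\le0$, gives $\Gamma(I)<0$. If $A_1>A^*$, comparison with an interval
starting at $A^*$ gives $\Gamma(I)>0$. The theorem follows by continuity of $R$.
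\end{proof}

\begin{remark}
The last step is an instance of the variation diminishing principle of
\cite{karlin}. Up to sign and scale, $Z_\pi$ with $\pi=(g^{(2)},0)$ is also the
limit of the penalized density estimator in \cite{sw96}. So the optimal constant
for $p=1$, evaluated numerically there as $0.649$, is unique as well.
\end{remark}

\section{Optimally penalized estimates of the hazard}\label{sec:opt}
Put $\pi_n=(g_n,0)$ if $b=0$, and $\pi_n=(g^{(\infty)},\theta b)$ if $b>0$. This
sequence need not converge. Nevertheless it determines the optimal penalty.

\begin{thm}\label{th:main}
Assume (H), and let $\alpha_n^*=A^*(\pi_n)\,s_n$. Let $\alpha_n\ge0$ be any
deterministic sequence. Then:
\begin{enumerate}
\item[(i)] If $\alpha_n/s_n\to A\in(0,\infty)$, the L\'evy distance between the
laws of $(\hat\theta_n(\alpha_n)-\theta)/r_n$ and $Z_{\pi_n}(A)$ tends to zero,
and $\RR_n(\alpha_n)\sim R_{\pi_n}(A)\,r_n^p$.
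\item[(ii)] The optimal risk satisfies
$\inf_{\alpha\ge0}\RR_n(\alpha)\sim R^*(\pi_n)\,r_n^p$.
\item[(iii)] We have
$$
\frac{\RR_n(\alpha_n)}{\inf_{\alpha\ge0}\RR_n(\alpha)}\to1
\quad\text{if and only if}\quad \frac{\alpha_n}{\alpha_n^*}\to1.
$$
\item[(iv)] The functions $A^*$ and $R^*$ are continuous along pointwise
convergent sequences of shapes. The numbers $A^*(\pi_n)$ and $R^*(\pi_n)$ lie
between two positive constants that depend only on $p$ and $\theta b$.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with (iv). Let shapes $\pi_n'=(g_n',\lambda_n)$ converge to $\pi$. Lemma
\ref{lem:conv} in the appendix applies with $w_n=W\circ v_{\lambda_n}$ and
$\rho_n=0$. Its part (ii), at $A=A^*(\pi)$, gives
$\limsup R^*(\pi_n')\le R^*(\pi)$. Its part (iii) then excludes every limit point
of $A^*(\pi_n')$ in $[0,\infty]$ other than $A^*(\pi)$. So
$A^*(\pi_n')\to A^*(\pi)$ and $R^*(\pi_n')\to R^*(\pi)$. The bounds follow from
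the compactness of $\G$.

Next let $B_n=\{\sup_{[0,a]}|\HH_n-H_0|\le n^{-1/3}\}$. The
Dvoretzky--Kiefer--Wolfowitz inequality gives
$P(B_n^c)\le2\exp(-cn^{1/3})=o(r_n^p)$. Put $K'=\min\{K,G(a)/(2a)\}>0$. On $B_n$
and for large $n$, the second term of the minimum in (\ref{rep}) exceeds
$\theta+K'$. Thus, for all $\alpha\ge0$,
\begin{equation}\label{sandwich}
\min\{T_n(\alpha)-\theta,K'\}\le\hat\theta_n(\alpha)-\theta\le T_n(\alpha)-\theta
=r_nZ_n(\alpha/s_n),
\end{equation}
where
$$
Z_n(A)=\inf_{t>0}\frac{w_n(t)+g_n(t)+A}{t},\qquad
w_n(t)=1_{B_n}\frac{U_n(\delta_nt\wedge a)}{s_n}.
$$
So on $B_n$ the loss of $\hat\theta_n$ lies between the losses of $T_n$ truncated
at $K'$ and at $K$.

It suffices to prove (i)--(iii) along subsequences on which $g_n\to g$ and
$\alpha_n/s_n\to A\in[0,\infty]$. Then $\pi=(g,\theta b)$ is a shape and
$\pi_n\to\pi$. By Lemma \ref{lem:noise} and the identities
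$ns_n^2=\sigma^2\delta_n$ and $ns_n=\sigma^2/r_n$, Lemma \ref{lem:conv} applies
with $\rho_n=r_n$. Its limits do not depend on the truncation level. For
$0<A<\infty$ we conclude that $(\hat\theta_n(\alpha_n)-\theta)/r_n$ converges in
distribution to $Z_\pi(A)$ and that $\RR_n(\alpha_n)/r_n^p\to R_\pi(A)$. As in the
first paragraph, $Z_{\pi_n}(A)$ and $R_{\pi_n}(A)$ have the same limits. This
proves (i). We also obtain
$$
\lim\frac{\RR_n(\alpha_n)}{r_n^p}=R^*(\pi)\ \text{ if }A=A^*(\pi),\qquad
\liminf\frac{\RR_n(\alpha_n)}{r_n^p}>R^*(\pi)\ \text{ otherwise}.
$$
Apply this to $\alpha_n^*$, and to a sequence that minimizes $\RR_n$ up to
$o(r_n^p)$. Together with (iv) this gives (ii). The same display then gives (iii).
\end{proof}

For hazards with regular behavior at $x_0$ the penalty takes a simple form. We
write $A_\kappa=A^*(g^{(\kappa)},0)$.

\begin{corollary}\label{cor}
Assume (H).
\begin{enumerate}
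\item[(i)] If $|h_0(x)-h_0(x_0)|\sim\kappa L|x-x_0|^{\kappa-1}$ as $x\to x_0$ in
$[0,a]$, where $\kappa>1$ and $L>0$, then
\begin{equation}\label{power}
\alpha_n^*\sim A_\kappa L^{-1/(2\kappa-1)}(\sigma^2/n)^{\kappa/(2\kappa-1)}.
\end{equation}
\item[(ii)] If $h_0$ is constant near $x_0$, that is, $b>0$, then
\begin{equation}\label{flat}
\alpha_n^*\sim A^*(g^{(\infty)},\theta b)\,\sigma\sqrt{b/n}.
\end{equation}
\item[(iii)] If $|h_0(x)-h_0(x_0)|\sim1/\log(1/|x-x_0|)$ and $p=2$, then
$\alpha_n^*\sim\sigma^2(\log n)/n$ and
$\inf_\alpha\RR_n(\alpha)\sim\frac12(\log n)^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $G(x)\sim Lx^\kappa$ and $g_n\to g^{(\kappa)}$, and it remains to
solve (\ref{balance}). In (ii), $\delta_n\to b$. In (iii),
$G(x)\sim x/\log(1/x)$, so $g_n\to g^{(1)}$ and $r_n\sim1/\log n$. For this shape
$Z_\pi(A)=1-\xi_A/(2A)$. Thus $R_\pi(A)=1-1/A+1/(2A^2)$, with minimum $1/2$ at
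$A=1$.
\end{proof}

\begin{remark}
Theorem 2.1 of \cite{gj} concerns $p=\kappa=2$ and $L=h_0'(x_0)/2$. Here
(\ref{power}) reads $\alpha_n^*\sim A_2\{2\sigma^4/h_0'(x_0)\}^{1/3}n^{-2/3}$. At
the right endpoint our result corrects the statement in the arXiv version of
\cite{gj} in two respects. The infimum is the limit of the rescaled difference
$h_0(a)-\hat h_n(a)$, not of its negative. Also, the variance parameter is
$h_0(a)/(1-F_0(a))$ rather than $h_0(a)$. If $F_0(a)=0.95$, this multiplies the
optimal penalty by $20^{2/3}\approx7.4$.
\end{remark}

\begin{remark}\label{rem:trunc}
At $x_0=0$ all our results also hold with $K=\infty$, and in particular for the
ordinary mean squared error. Indeed, for $\alpha,\beta\le1$ we have
$|\hat\theta_n(\alpha)|\le(\HH_n(a)+1)/a$. This is bounded on $B_n$ and is
$O(\log n)$ everywhere, so truncation at a large fixed $K$ changes the risk by
$o(r_n^p)$. Penalties $\alpha>1$ are already suboptimal for the smaller,
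truncated loss. At $x_0=a$ the untruncated risk is infinite for $p\ge1$,
$n\ge2$ and $\alpha<\log2$. For if exactly one observation exceeds $a$, then
$\hat h_n(a)\ge(\log2-\alpha)/(a-X_{(n-1)})$, where $X_{(n-1)}$ is the second
largest observation, and this has infinite mean.
\end{remark}

\section{Estimates of the hazard, based on data-driven penalties}\label{sec:data}
The penalty $\alpha_n^*$ depends on $h_0$. We estimate it in two steps. The first
extends the plug-in idea of \cite{sw96} to an unknown exponent. The second
protects against hazards that are not of power type, by a choice of window in the
spirit of Lepski's method \cite{lepski}. The numerical constants are chosen for
the proofs and have not been tuned for small samples.

Put $V=h_0(a)/(1-F_0(a))$ and $\tau^2=48pV(\log n)/n$, and let
$$
\tilde h(0)=n^{1/4}\HH_n(n^{-1/4}),\qquad
\tilde h(a)=n^{1/4}\{\HH_n(a)-\HH_n(a-n^{-1/4})\}.
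$$
Substituting $\tilde h$ and $\FF_n$ for $h_0$ and $F_0$ gives estimates
$\tilde\theta,\tilde\sigma,\tilde\tau$ of $\theta,\sigma,\tau$.

\emph{Step 1.} For $j=1,2$, let
$y_j=\inf\{x\in(0,a]:S_n(x)-2S_n(x/2)\ge n^{-j/8}\}$. If $y_2\ge1/\log n$, let
$\tilde\alpha$ be the right side of (\ref{flat}), evaluated at $\tilde\theta$,
$\tilde\sigma$ and $b=y_2$. Otherwise let it be the right side of (\ref{power}),
evaluated at $\tilde\sigma$ and
$$
\tilde\kappa=\frac{\log n}{8\log(y_1/y_2)},\qquad
\tilde L=\frac{n^{-1/4}y_2^{-\tilde\kappa}}{1-2^{1-\tilde\kappa}}.
$$
If this prescription is undefined, put $\tilde\alpha=0$.

\emph{Step 2.} Let $\bar x$ be the smallest minimizer of
$S_n(x)/x+3\tilde\tau/\sqrt x$ over the grid of points $x=2^{-j}a$, $j\ge0$, with
$x\ge2\tilde\tau^2/\tilde h(a)^2$. Put
$\bar\alpha=\min\{\tilde\tau\sqrt{\bar x},n^{-1/4}\}$, or $\bar\alpha=0$ if this
is undefined. Let $\hat\alpha_n$ be the point of $[\bar\alpha/\log n,\bar\alpha]$
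closest to $\tilde\alpha$.

Since $\hat\alpha_n\le n^{-1/4}$, the rule can be used at both endpoints
simultaneously. Theorem \ref{th:data} compares it with the best deterministic
penalty. Theorem \ref{th:lower} shows that the logarithmic factor cannot be
reduced, so that some restriction on $h_0$ is necessary for exact optimality.

\begin{thm}\label{th:data}
Assume (H). Then:
\begin{enumerate}
\item[(i)] $E\,\ell(\hat\theta_n(\hat\alpha_n)-\theta)
=O\big((\log n)^{p/2}\inf_\alpha\RR_n(\alpha)\big)$.
\item[(ii)] In cases (i) and (ii) of Corollary \ref{cor}, whatever the values of
$\kappa$, $L$ or $b$, we have $\hat\alpha_n/\alpha_n^*\to1$ in probability and
$E\,\ell(\hat\theta_n(\hat\alpha_n)-\theta)\sim\inf_\alpha\RR_n(\alpha)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{th:lower}
For every sequence of estimators $\check\theta_n$ there is a fixed hazard $h_0$
satisfying (H) such that
$$
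\limsup_{n\to\infty}
\frac{E\,\ell(\check\theta_n-\theta)}{(\log n)^{p/2}\inf_\alpha\RR_n(\alpha)}>0.
$$
\end{thm}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:noise}
Assume (H). Let $B_n$ and $w_n$ be as in the proof of Theorem \ref{th:main}, and
let $V=h_0(a)/(1-F_0(a))$.
\begin{enumerate}
\item[(i)] For all large $n$, all $x\in(0,a]$ and all $u>0$,
$$
P\Big(B_n,\ \sup_{y\le x}|U_n(y)|>u\Big)
\le2\exp\Big\{-\frac{n}{48V}\min\Big(\frac{u^2}{x},h_0(a)u\Big)\Big\}.
$$
\item[(ii)] The processes $w_n$ converge in distribution, uniformly on compacta,
to a continuous process. The limit is $W$ if $b=0$, and equals
$W\circ v_{\theta b}$ on $[0,1]$ if $b>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N_n=n\FF_n$ and $Y_n(x)=n-N_n(x-)$. Let $\phi_n=\log\{Y_n/(Y_n-1)\}$ where
$Y_n\ge\frac23n(1-F_0(a))$, and $\phi_n=0$ elsewhere. Then
$$
\MM_n(x)=\int_0^x\phi_n\,(dN_n-Y_nh_0\,dy)
$$
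is a martingale on $[0,a]$. We use $1/k\le\log\{k/(k-1)\}\le1/(k-1)$. For large
$n$, the jumps of $\MM_n$ are at most $d=2V/(nh_0(a))$, and its predictable
variation has density $Y_n\phi_n^2h_0\le2V/n$. On $B_n$ we have
$d\HH_n=\phi_n\,dN_n$, so $\HH_n-H_0-\MM_n$ has density
$(Y_n\phi_n-1)h_0\in[0,2V/n]$.

(i) If $u<6Vx/n$, the exponent is at least $-Va/n$, and the bound is trivial for
large $n$. Otherwise the event implies that $\MM_n$ moves, within $\II_x$, by more
than $u/3$ from its value at the left end of $\II_x$. By Lemma 2.1 of \cite{vdg},
a martingale starting at zero, with jumps bounded by $d$ and predictable
variation bounded by $v$, exceeds $y$ in absolute value with probability at most
$2\exp\{-y^2/(2v+2dy)\}$. For $y=u/3$ and $v=2Vx/n$ this is
$$
2\exp\Big\{-\frac{nu^2}{V(36x+12u/h_0(a))}\Big\},
$$
which implies (i).

(ii) By Rebolledo's theorem (\cite{abgk}, Theorem II.5.1), martingales whose jumps
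are bounded by a null sequence, and whose predictable variations converge in
probability to a continuous deterministic function $v$, converge in distribution
to $W\circ v$. Fix $T$ and apply this to the increments of $\MM_n/s_n$ on
$\II_{\delta_nT}$, with time divided by $\delta_n$. If $x_0=a$, reverse time
afterwards. The jumps are $O(1/(ns_n))=O(r_n)$, and so is the difference from
$w_n$ on $B_n$. On $B_n$ we have $nY_n\phi_n^2\to1/(1-F_0)$ uniformly. Hence the
limit of $w_n$ is a centered Gaussian process with independent increments and
variance
$$
\lim_{n\to\infty}\frac1{\sigma^2\delta_n}\int_{\II_{\delta_nt}}\frac{h_0(y)}{1-F_0(y)}\,dy.
$$
This equals $t$ if $b=0$. If $b>0$, the integrand equals $\sigma^2e^{\theta x}$
at distance $x<b$ from $x_0$, so the variance is $v_{\theta b}(t)$ for $t\le1$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\pi=(g,\lambda)$ be a shape, let $g_n$ be any sequence in $\G$ converging
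pointwise to $g$, and let $0\le\rho_n\to0$. Let processes $w_n$ converge in
distribution, uniformly on compacta, to a continuous process that equals
$W\circ v_\lambda$ on $\{g<\infty\}$. With $1/0=\infty$, suppose that
\begin{equation}\label{tail}
P\Big(\sup_{s\le t}|w_n(s)|>u\Big)\le2\exp\{-c\min(u^2/t,u/\rho_n)\},\qquad t,u>0.
\end{equation}
Put $Z_n(A)=\inf_{t>0}\{w_n(t)+g_n(t)+A\}/t$ and
$\ell_n(z)=\min(|z|,K/\rho_n)^p$. Then:
\begin{enumerate}
\item[(i)] $E\,\ell_n(Z_n(A)^-)\le CA^{-p}$ for all $A>0$.
\item[(ii)] If $A_n\to A\in(0,\infty)$, then $Z_n(A_n)\to Z_\pi(A)$ in
distribution, and $E\,\ell_n(Z_n(A_n)^\pm)\to E(Z_\pi(A)^\pm)^p$ for both signs.
\item[(iii)] If $A_n\to A\in[0,\infty]$ and $A\ne A^*(\pi)$, then
$\liminf E\,\ell_n(Z_n(A_n))>R^*(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y>0$ and $y\rho_n\le K$. If $|w_n(t)|>A+yt$ for some $t$, then for some
$j\ge0$ the supremum of $|w_n|$ over $[0,2^jA/y]$ exceeds $2^{j-1}A$. By
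(\ref{tail}), for a constant $c_1>0$,
\begin{equation}\label{cross}
P(|w_n(t)|>A+yt\text{ for some }t)
\le\min\Big\{1,2\sum_{j\ge0}e^{-c_12^jAy}\Big\}\le4e^{-c_1Ay}.
\end{equation}
This bounds $P(Z_n(A)<-y)$, and integration over $0<y<K/\rho_n$ gives (i).

(ii) Fix $T\ge1$. Suppose that deterministic functions $f_n$ converge uniformly on
$[0,T]$ to a continuous $f$ with $f(0)=0$. We claim that
$$
\inf_{0<t\le T}\frac{f_n(t)+g_n(t)+A_n}{t}\to\inf_{0<t\le T}\frac{f(t)+g(t)+A}{t}.
$$
Pointwise convergence gives the bound on the upper limit. For the lower limit,
take approximate minimizers $t_n$. They stay away from zero because $A>0$, so we
may assume $t_n\to t_0>0$. By monotonicity, $\liminf g_n(t_n)\ge g(t_0-)$. The
lower limit is therefore at least $\{f(t_0)+g(t_0-)+A\}/t_0$, which is at least
the right side.

Let $Z_{n,T}$ be the infimum defining $Z_n(A_n)$, restricted to $t\le T$. By the
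claim and the extended continuous mapping theorem, it converges in distribution
to the corresponding restriction of $Z_\pi(A)$. The latter decreases to
$Z_\pi(A)$ as $T\to\infty$. Since $g_n(t)/t$ is nondecreasing,
$$
0\le Z_{n,T}-Z_n(A_n)\le\frac{A_n}{T}+2\sup_{t\ge T}\frac{|w_n(t)|}{t}.
$$
By (\ref{cross}) with $(A,y)=(\eps T,\eps)$, the supremum exceeds $2\eps$ with
probability at most $4\exp(-c_1\eps^2T)$ for large $n$. Letting $T\to\infty$
proves convergence in distribution. The losses of the negative parts are
uniformly integrable by (\ref{cross}). Those of the positive parts are uniformly
integrable by (\ref{tail}) and $Z_n(A_n)\le w_n(1)+1+A_n$.

(iii) For $0<A<\infty$, use (ii) and Theorem \ref{th:unique}. If $A=0$, then (ii)
and the monotonicity of $Z_n$ bound the lower limit from below by
$E(Z_\pi(A')^-)^p$, for every $A'>0$. If $A=\infty$, they bound it from below by
$E(Z_\pi(A')^+)^p$. Now use (\ref{ends}).
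\end{proof}

\begin{proof}[Proof of Theorem \ref{th:data}]
By Theorem \ref{th:main}, $\inf_\alpha\RR_n(\alpha)\asymp r_n^p$. Let $B_n'$ be
the part of $B_n$ on which $|U_n(x)|\le\tau\sqrt x$ at all points
$x=2^{-j}a\ge\tau^2/h_0(a)^2$. There are $O(\log n)$ such points. By Lemma
\ref{lem:noise}(i), each removes probability at most $2n^{-p}$. So the complement
of $B_n'$ has probability $o(r_n^p)$ and can be ignored. The estimates below hold
uniformly on $B_n'$, for large $n$.

The ratios $\tilde\theta/\theta$, $\tilde\sigma/\sigma$, $\tilde\tau/\tau$ and
$\tilde h(a)/h_0(a)$ tend to one. In particular
$\bar\alpha=\tilde\tau\sqrt{\bar x}$. Put $\Psi(x)=G(x)/x+\tau/\sqrt x$. On the
grid, the criterion of Step 2 lies between $\theta+\Psi$ and $\theta+5\Psi$. Hence
\begin{equation}\label{select}
\Psi(\bar x)\le5\Psi(x)\quad\text{for every grid point }x.
\end{equation}

(i) If $\delta_n<6\tau^2/h_0(a)^2$, then $r_n^2\log n\ge c$, and the bound holds
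because the loss is bounded. Otherwise the grid has a point in
$(\delta_n/2,\delta_n]$, where $\Psi\le2\tau/\sqrt{\delta_n}$. Then
(\ref{select}) gives $\Psi(\bar x)\le10\tau/\sqrt{\delta_n}$. It follows that
$\bar x\ge\delta_n/100$, and so
\begin{equation}\label{abar}
\bar\alpha\ge cs_n\sqrt{\log n}.
\end{equation}
Taking $x=\bar x$ in (\ref{rep}) and using $\hat\alpha_n\le\bar\alpha$, we get
$$
\hat\theta_n(\hat\alpha_n)-\theta\le3\Psi(\bar x)\le Cr_n\sqrt{\log n}.
$$
Also $\hat\alpha_n\ge cs_n/\sqrt{\log n}$. By (\ref{sandwich}), the negative part
of the error is at most $r_nZ_n(c/\sqrt{\log n})^-$. By Lemma \ref{lem:conv}(i),
its expected loss is at most $Cr_n^p(\log n)^{p/2}$.

(ii) The function $D(x)=G(x)-2G(x/2)$ is continuous and nondecreasing. It is
positive exactly for $x>b$, since $D(x)=0$ forces $G$ to be linear on $[0,x]$,
and $G'(0)=0$. It differs from $S_n(x)-2S_n(x/2)$ by at most $6n^{-1/3}$.
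Therefore $D(y_j)\sim n^{-j/8}$ and $y_j\to b$.

If $b>0$, Step 1 uses (\ref{flat}), and $\tilde\alpha/\alpha_n^*\to1$ by the
continuity of $A^*$. In the power case $D(x)\sim L(1-2^{1-\kappa})x^\kappa$, so
$$
\kappa\log y_j+\log\{L(1-2^{1-\kappa})\}=-\tfrac j8\log n+o(1),\qquad j=1,2.
$$
Thus $y_2<1/\log n$, $\tilde\kappa=\kappa+o(1/\log n)$ and $\tilde L\to L$. Again
$\tilde\alpha/\alpha_n^*\to1$.

We next show that Step 2 leaves $\tilde\alpha$ unchanged. In both cases
$\delta_n/\tau^2\to\infty$, so (\ref{abar}) gives $\tilde\alpha\le\bar\alpha$. For
$\tilde\alpha\ge\bar\alpha/\log n$ it suffices that $\bar x=o(\delta_n\log n)$.
This is clear if $b>0$. In the power case $G(x)\asymp x^\kappa$ on $(0,a]$.
Applying (\ref{select}) at a grid point of order $\tau^{2/(2\kappa-1)}$ gives
$$
\bar x=O(\tau^{2/(2\kappa-1)})=O\big(\delta_n(\log n)^{1/(2\kappa-1)}\big)
=o(\delta_n\log n).
$$

Let $\pi=\lim\pi_n$. We have shown that $A_n'\le\hat\alpha_n/s_n\le A_n''$ on
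$B_n'$, for deterministic $A_n',A_n''\to A^*(\pi)$. By (\ref{sandwich}),
monotonicity and Lemma \ref{lem:conv}(ii),
$$
r_n^{-p}E\,\ell(\hat\theta_n(\hat\alpha_n)-\theta)
\le E\,\ell_n(Z_n(A_n'')^+)+E\,\ell_n(Z_n(A_n')^-)+o(1)\to R^*(\pi).
$$
Interchanging $A_n'$ and $A_n''$, and truncating at $K'$, gives the matching lower
bound. Theorem \ref{th:main}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We use the two-point argument of \cite{lepski,bl}, and Baire's theorem to obtain
a single hazard. Let $\mathcal H$ consist of the nondecreasing $h$ on $[0,a]$ that
are continuous at $0$ and $a$ and satisfy $1<h(0)<2<h(a)<3$. Extend them by the
value $3$ beyond $a$. With the supremum distance, $\mathcal H$ is an open subset
of a complete metric space. For all $n$ put
$$
r_n(h)=\min_{0<x\le a}\max\{G(x)/x,\sigma/\sqrt{nx}\},
$$
where $G$ and $\sigma$ correspond to $h$. For large $n$ this is the earlier $r_n$.
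For fixed $n$, both $r_n(h)$ and $E_h\ell(\check\theta_n-\theta(h))$ are
continuous in $h$, the latter by Scheff\'e's lemma.

Suppose that the theorem is false, and fix $0<\eps<(pe^{-3a}/1200)^{p/2}$. By
Theorem \ref{th:main}, the closed sets
$$
\mathcal H_N=\{h:E_h\ell(\check\theta_n-\theta(h))\le\eps(\log n)^{p/2}r_n(h)^p
\text{ for all }n\ge N\}
$$
cover $\mathcal H$. By Baire's theorem, one of them contains an open ball. This
ball contains an $h$ that is constant near $x_0$, so that $r_n(h)=O(n^{-1/2})$.

Let $\Delta_n=\frac1{10}(p\log n)^{1/2}n^{-1/4}$. Define $h_n$ by lowering $h$ (if
$x_0=0$) or raising it (if $x_0=a$) by $\Delta_n$ on $\II_{n^{-1/2}}$. For large
$n$, the hazard $h_n$ lies in the ball, and $r_n(h_n)^2\le3e^{3a}n^{-1/2}$. The
ratio of the densities of $h_n$ and $h$ differs from one by at most $2\Delta_n$ on
$\II_{n^{-1/2}}$, and by at most $2\Delta_nn^{-1/2}$ elsewhere. The density of $h$
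is at most $3$. Hence the likelihood ratio $\Lambda_n$ of the sample satisfies
$$
E_h\Lambda_n^2\le(1+13\Delta_n^2n^{-1/2})^n\le n^{13p/100}.
$$
Let $\Omega_n=\{|\check\theta_n-\theta(h)|>\Delta_n/2\}$. Since
$h\in\mathcal H_N$, Markov's inequality gives $P_h(\Omega_n)=O(n^{-p/4})$. By the
Cauchy--Schwarz inequality, $P_{h_n}(\Omega_n)\to0$. Consequently
\begin{align*}
E_{h_n}\ell(\check\theta_n-\theta(h_n))&\ge(1-o(1))(\Delta_n/2)^p\\
&\ge(1-o(1))\Big(\frac{pe^{-3a}}{1200}\Big)^{p/2}(\log n)^{p/2}r_n(h_n)^p,
\end{align*}
which contradicts $h_n\in\mathcal H_N$.
\end{proof}

\end{document}
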